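# On the Gram Sum of the Iterative Mean of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sample mean of graphs is the average of vector representations with maximal Gram sum. We determine how much of this maximum is retained by the one-pass Iterative Mean Algorithm of Jain and Obermayer. If the normalized maximum is at least $\gamma$, the worst case over large samples is exactly a function $\Phi(\gamma)$ lying between $\gamma^2e^{-1/\gamma}$ and $\gamma^2e^{1-1/\gamma}$. In terms of the sample size $k$, the worst-case ratio is $(1+o(1))\ln k/k$. Both bounds are sharp already for simple graphs, even if the best of all $k!$ orders is used. Giving extra weight to the first graph removes the exponential loss.**

## I. Introduction

A mean of graphs should show which substructures the graphs share, and how often. Jain and Obermayer [1] proved that computing a sample mean amounts to numbering the vertices of $k$ graphs so that their *Gram sum*, the total pairwise overlap, is maximal. They also proposed the Iterative Mean Algorithm (IMA), which visits the graphs in random order and matches each one to the average of its predecessors. This paper asks what fraction of the maximal Gram sum IMA finds.

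Jain [2] compared IMA with other methods experimentally. Mixon, Needham, and Willey [3] gave relaxations and optimality certificates for the same maximization in general orbit spaces. The closest guarantees come from optimal transport and concern the sum of squared distances. For the analogue of IMA in random order, von Lindheim [4, Theorem 3.9] bounded the expected approximation factor by a linear function of $k$. For independent draws, iterating an inequality of Backhoff-Veraguas et al. [5, Proposition 3.2] gives a constant factor.

Such guarantees say nothing about the overlap of noisy graphs. If the normalized optimal overlap is $\gamma\in(0,1)$, a factor $a$ for the squared distances within an alignment certifies only the overlap $1-a(1-\gamma)$. This is vacuous for $\gamma\le 1-1/a$.

We give a positive guarantee for every $\gamma$, independent of the order of the graphs, and prove that it is asymptotically best possible. To our knowledge, neither the guarantee nor the exponential loss it describes was known.

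## II. The basic approach

We first describe the argument informally.

Let $g$ be the squared norm of the sum of the graphs matched so far, and let $h$ be the overlap of this sum with the next graph. For graphs of unit norm, one step increases $g$ by $2h+1$. All remaining graphs are correlated with the current sum, and hence with one another. As a result, $h$ increases by at least about $h^2/g$. While $h$ is small, $g$ is close to the number $t$ of steps, so $1/h$ falls by about $1/t$ per step. Starting from $h=\gamma$, it can take about $e^{1/\gamma}$ steps until $h$ is of order one. The noise collected by then dilutes the sum, and later graphs are matched to this noise as well.

The main work is to show that this can happen for all orders at once. We prescribe an alignment for every possible history of the algorithm, using a copying process in the style of Simon [6]. Composing these alignments creates further ones, which must all be worse. We therefore build a finite group in which overlaps multiply under composition. This step borrows from free products of positive definite functions [7] and from $\mathbb Z_2$-homology covers [8]. Finally, a random construction turns the group into simple graphs with no other useful vertex matchings.

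## III. $\mathcal T$-spaces and coherence

This section fixes notation, following [1]. Proofs are given in the appendix.

Let $\mathcal T$ be a finite group of orthogonal maps of a Euclidean space. The set of its orbits is a *$\mathcal T$-space*. Graphs of order $n$ are the orbits of weight matrices under renumbering of the vertices. For orbits $X,Y$, put
$$\langle X,Y\rangle^*=\max_{x\in X,\,y\in Y}\langle x,y\rangle .$$

An *alignment* of a sample $X_1,\dots,X_k$ is a choice of representations $x_i\in X_i$. The number $Q=\sum_i\|x_i\|^2$ does not depend on this choice, and we assume $Q>0$. The *Gram sum* and the *coherence* of an alignment are
$$\Gamma=\sum_{i,j}\langle x_i,x_j\rangle=\Big\|\sum_i x_i\Big\|^2,\qquad c=\frac{\Gamma}{kQ}\in[0,1].$$
Their maxima are denoted by $\Gamma^*$ and $c^*$. By [1, Theorems 3 and 4], the sample means are exactly the averages of alignments with $\Gamma=\Gamma^*$.

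For simple graphs, let $f_e$ be the relative frequency of edge $e$ in the alignment. Then $c=\sum_e f_e^2/\sum_e f_e$. This is the expected fraction of graphs that contain an edge drawn uniformly from all edge occurrences.

**Algorithm 1 (IMA [1])**

1. Put the sample in uniformly random order and choose $x_1\in X_1$. Set $s_1=x_1$.
2. For $t=1,\dots,k-1$, choose $x_{t+1}\in X_{t+1}$ maximizing $\langle s_t,x_{t+1}\rangle$, and set $s_{t+1}=s_t+x_{t+1}$.
3. Return the alignment $(x_1,\dots,x_k)$ and its average.

Step 2 is equivalent to choosing a representation nearest to the running mean $s_t/t$. Ties may be broken by any rule that does not look at the order of later graphs. A *run* is any execution, with any order and any resolution of ties.

## IV. The Gram sum of the iterative mean

### A. The worst-case curve

For $0<\gamma<1$, define
$$g_1=1,\quad h_1=\gamma,\qquad g_{t+1}=g_t+2h_t+1,\quad h_{t+1}=h_t+\frac{h_t^2}{g_t}.\tag{1}$$

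*Proposition 1:* The limit $\Phi(\gamma)=\lim_{t\to\infty} g_t/t^2$ exists and satisfies
$$\gamma^2e^{-1/\gamma}\le\Phi(\gamma)\le\gamma^2e^{1-1/\gamma}.$$
As $\gamma\to0$, we have $\Phi(\gamma)\sim e^{C}\gamma^2e^{-1/\gamma}$, where $C=0.5772\ldots$ is Euler's constant.

The next two results identify $\Phi$ as the worst case of IMA.

*Theorem 1:* For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is a $k_0$ with the following property. In every $\mathcal T$-space, for every sample of size $k\ge k_0$ with $c^*\ge\gamma$, the output of IMA satisfies
$$\mathbb E\,c\ge\Phi(\gamma)-\varepsilon .$$

*Theorem 2:* For every $\gamma\in(0,1)$, $k\ge2$, and $\varepsilon>0$, there is a sample of $k$ simple graphs with $c^*>\gamma$ on which every run of IMA satisfies
$$|c-g_k/k^2|<\varepsilon .$$

For example, take $\gamma=0.1$ and $k$ large. In a sample mean of the graphs from Theorem 2, an edge is shared on average by more than one graph in ten. In every output of IMA, it is shared by fewer than two graphs in a million. Restarting or sorting the sample cannot help.

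### B. The approximation ratio

Let $\rho_k$ be the infimum of $\mathbb E\,\Gamma/\Gamma^*$ over all $\mathcal T$-spaces and all samples of size $k$ with $\Gamma^*>0$, where $\Gamma$ is the Gram sum found by IMA.

*Theorem 3:* We have
$$\rho_k=(1+o(1))\frac{\ln k}{k}.$$
The same formula holds if the samples are restricted to simple graphs, if the expectation is replaced by the best run, or both.

### C. Removing the exponential loss

The loss comes from the large early updates of the reference. Let IMA$_w$ be Algorithm 1 started with $s_1=wx_1$. It still returns the unweighted average of $x_1,\dots,x_k$.

*Proposition 2:* Fix $\gamma\in(0,1)$ and $w>4/\gamma$. Uniformly over samples with $c^*\ge\gamma$, the output of IMA$_w$ satisfies
$$\mathbb E\,c\ge(\gamma-2/w)^2-o(1)\qquad(k\to\infty).$$

## V. Conclusion

IMA retains a positive part of any fixed amount of common structure, but this part can be exponentially small. The recursion (1) gives the exact limiting worst case, for simple graphs as well as for arbitrary $\mathcal T$-spaces. A heavier initial graph makes the loss quadratic without additional matchings. The hard samples constructed here have very large order, and it remains open how small they can be.

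## Appendix

### A. The recursion

Put $r_t=h_t^2/g_t$ and $\lambda_t=h_t/g_t$. From (1) we obtain $g_t\ge t$ and
$$r_{t+1}=r_t\Big(1-\frac{1-r_t}{g_{t+1}}\Big),\qquad \frac1{h_t}-\frac1{h_{t+1}}=\frac1{g_t+h_t}.\tag{2}$$
In particular, $r_t$ is positive and decreases strictly from $r_1=\gamma^2$.

*Proof of Proposition 1:* If the increasing sequence $h_t$ were bounded, then $g_t=O(t)$, and (2) would eventually make $1/h_t$ negative. Thus $h_t\to\infty$, and
$$\sum_{t\ge u}\frac1{g_t+h_t}=\frac1{h_u}.\tag{3}$$
Let $r_\infty=\lim r_t$. Since $g_{t+1}/g_t\to1$, we have
$$\sqrt{g_{t+1}}-\sqrt{g_t}=\frac{2h_t+1}{\sqrt{g_{t+1}}+\sqrt{g_t}}\to\sqrt{r_\infty}.$$
Hence $\Phi(\gamma)=r_\infty$.

Write $r_t/r_{t+1}=1+d_t$, where
$$0<d_t=\frac{g_t-h_t^2}{(g_t+h_t)^2}\le\frac1{g_t+h_t}.$$
Together with the first identity in (2), this gives
$$\frac{1-\gamma^2}{g_{t+1}+h_{t+1}}\le\ln\frac{r_t}{r_{t+1}}\le\frac1{g_t+h_t}.$$
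Sum over $t$, using (3) and $h_2=\gamma(1+\gamma)$. The result is $1/\gamma-1\le\ln(\gamma^2/\Phi(\gamma))\le1/\gamma$, which proves both bounds.

Finally, (3) gives
$$\ln\frac{\Phi(\gamma)}{\gamma^2e^{-1/\gamma}}=\sum_t\frac{h_t+h_t^2}{(g_t+h_t)^2}+\sum_t\big(d_t-\ln(1+d_t)\big).$$
As $h_t\le\gamma\sqrt{g_t}$, the first sum is at most $\gamma\sum_t t^{-3/2}+\gamma$, which tends to zero with $\gamma$. The terms of the second sum lie in $[0,1/(2t^2)]$, and $d_t\to1/t$ as $\gamma\to0$. By dominated convergence, that sum tends to $\sum_t(1/t-\ln(1+1/t))=C$. ∎

*Lemma 1:* We have $t\lambda_t<1$ for all $t$. The sequence $h_{t+1}/(1+h_t)$ starts at $\gamma$ and increases strictly.

*Proof:* The first claim follows by induction from
$$g_{t+1}-(t+1)h_{t+1}=(g_t-th_t)(1+\lambda_t)+1-r_t .$$
The monotonicity claim is equivalent to $\lambda_{t+1}(1+h_t)>r_t$. By (1), this reads $(g_t+h_t)(1+h_t)>h_t(g_t+2h_t+1)$, which is $g_t>h_t^2$. ∎

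### B. Runs in random order

Scale the sample so that $Q=k$, and consider IMA$_w$ with $w\ge1$. Put
$$G_t=\mathbb E\|s_t\|^2,\qquad H_t=\mathbb E\langle s_t,x_{t+1}\rangle,\qquad U_t=H_t/\sqrt{G_t},$$
the last whenever $G_t>0$. Since $\mathbb E\|x_t\|^2=1$ for every $t$, we have
$$G_1=w^2,\qquad G_{t+1}=G_t+2H_t+1,\qquad H_t^2\le G_t.\tag{4}$$
The next proof reuses the previous matchings as candidates for the new ones, as in [5].

*Lemma 2:* We have $H_1\ge w\,(c^*-\frac1{k-1})$. If $t\le k-2$ and $G_t>0$, then
$$H_{t+1}\ge H_t+\frac{H_t^2}{G_t}-\frac1{k-t-1}.$$

*Proof:* The number $H_1/w$ is the average of $\langle X_i,X_j\rangle^*$ over $i\ne j$. Comparison with an optimal alignment bounds it below by $(\Gamma^*-k)/(k(k-1))\ge c^*-\frac1{k-1}$.

Condition on the first $t$ steps and on any randomness used for ties. There remain $u=k-t$ graphs. Let $z_j$ be the representation that would be chosen if graph $j$ came next, and let $\bar z$ be the average of the $z_j$. Then $H_t=\mathbb E\langle s_t,\bar z\rangle$, so $\mathbb E\|\bar z\|^2\ge H_t^2/G_t$ by Cauchy–Schwarz.

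If $i$ and $j$ are the next two graphs, then $\langle s_{t+1},x_{t+2}\rangle\ge\langle s_t+z_i,z_j\rangle$. Averaging over $i\neq j$ gives
$$H_{t+1}\ge H_t+\mathbb E\,\frac{u^2\|\bar z\|^2-\sum_j\|z_j\|^2}{u(u-1)}=H_t+\frac{u\,\mathbb E\|\bar z\|^2-1}{u-1}.$$
The assertion follows. ∎

*Lemma 3:* Suppose that $\tau<k$, $H_\tau>0$, and
$$\xi:=\frac2{H_\tau}+\frac{4(1+\ln k)}{U_\tau^2(k-\tau)}\le\frac12 .$$
Then $\sqrt{G_k}\ge(1-\xi)(k-\tau)U_\tau$.

*Proof:* By (4), $\sqrt{G_{t+1}}\ge\sqrt{G_t}+U_t$. It therefore suffices to prove $U_t\ge(1-\xi)U_\tau$ for $\tau\le t<k$.

Assume this up to some $t\le k-2$. Then $\sqrt{G_{\tau+i}}\ge\sqrt{G_\tau}+iU_\tau/2$ for $i\le t+1-\tau$. For $\tau\le u\le t$, Lemma 2 gives
$$U_{u+1}\ge U_u\sqrt{1-\frac{1-U_u^2}{G_{u+1}}}-\frac1{(k-u-1)\sqrt{G_{u+1}}}.$$
The square root multiplying $U_u$ is at least $1-1/G_{u+1}\in[0,1]$. Iteration yields
$$U_{t+1}\ge U_\tau\Big(1-\sum_{i\ge1}\frac1{(\sqrt{G_\tau}+iU_\tau/2)^2}\Big)-\frac2{U_\tau}\sum_{i=1}^{k-\tau-1}\frac1{i(k-\tau-i)}.$$
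The first sum is at most $2/H_\tau$, by comparison with an integral. The second is at most $2(1+\ln k)/(k-\tau)$. Hence $U_{t+1}\ge(1-\xi)U_\tau$. ∎

### C. Hard samples

Fix $k\ge2$ and $\gamma\in(0,1)$. To avoid ties, this section uses the perturbed recursion
$$g_1=1,\quad h_1=(1+\delta)\gamma,\quad g_{t+1}=g_t+2h_t+1,\quad h_{t+1}=(1+\delta)(1+\lambda_t)h_t,\tag{5}$$
again with $\lambda_t=h_t/g_t$ and $r_t=h_t^2/g_t$. For all sufficiently small $\delta>0$ and all $t\le k$, we have
$$t\lambda_t<1,\qquad r_{t+1}<r_t,\qquad h_1(1+h_t)<h_{t+1}.\tag{6}$$
The last inequality for $t=1$ is immediate from (5). All others follow from (2) and Lemma 1 by continuity. In particular, $h_1<1$.

*1) A random coloring of words:* Let $\mathcal W$ be the set of nonempty words with distinct letters from $\{1,\dots,k\}$ whose first letter is smaller than the second, if there is a second. Write $\alpha\preceq\sigma$ if $\alpha$ is a nonempty prefix of $\sigma$, possibly $\sigma$ itself.

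Color $\mathcal W$ by the following independent choices.

- With probability $\gamma$, all one-letter words receive the same color. Otherwise they receive distinct colors.
- A word $\sigma j$ with $|\sigma|=t\ge1$ copies the color of one of the $t$ prefixes of $\sigma$, each with probability $\lambda_t$. With probability $1-t\lambda_t$, it receives a new color.

Let $K(\alpha,\beta)$ be the probability that $\alpha$ and $\beta$ have the same color. Put
$$L(\sigma,\beta)=\sum_{\alpha\preceq\sigma}K(\alpha,\beta),\qquad J(\sigma,\sigma')=\sum_{\beta\preceq\sigma'}L(\sigma,\beta).$$
Let $|\sigma|=t$ and $\sigma j\not\preceq\beta$. The choice at $\sigma j$ is independent of the colors of $\beta$ and of the prefixes of $\sigma$. Therefore
$$K(\sigma j,\beta)=\lambda_tL(\sigma,\beta),\qquad L(\sigma j,\beta)=(1+\lambda_t)L(\sigma,\beta).\tag{7}$$
Induction gives
$$J(\sigma,\sigma)=g_t,\qquad L(\sigma,\sigma j)=h_t.\tag{8}$$

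*Lemma 4:* Let $\sigma\in\mathcal W$ have length $t$.

1) If $\beta\not\preceq\sigma$, then $L(\sigma,\beta)\le h_t$. Equality requires that $\beta$ extend $\sigma$ by one letter.
2) For all $\beta$, we have $L(\sigma,\beta)\le h_t/h_1$. Equality requires $t=1$ and $\beta=\sigma$.
3) If $\alpha\ne\beta$, then $K(\alpha,\beta)\le h_1$. Equality requires $\{\alpha,\beta\}=\{i,ij\}$ for letters $i<j$.

*Proof:* For $b\le t$, put
$$\Pi(b,t)=\prod_{i=b}^{t-1}(1+\lambda_i)=(1+\delta)^{b-t}\,h_t/h_b .$$

1) If $\beta$ has one letter, (7) gives $L(\sigma,\beta)=\gamma\Pi(1,t)<h_t$. Otherwise write $\beta=\sigma'j$ with $|\sigma'|=u$. Then $L(\sigma,\beta)=\lambda_uJ(\sigma,\sigma')$. Let $b$ be the length of the longest common prefix of $\sigma$ and $\sigma'$. If $b=0$, then (7) and (6) give
$$L(\sigma,\beta)=\lambda_u\gamma\,\Pi(1,t)\Pi(1,u)\le\gamma h_tr_u/r_1<h_t .$$
If $b\ge1$, then
$$L(\sigma,\beta)=\lambda_ug_b\,\Pi(b,t)\Pi(b,u)=(1+\delta)^{2b-t-u}\,h_t\,r_u/r_b\le h_t.$$
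Equality forces $b=t=u$.

2) By part 1, we may assume $\beta\preceq\sigma$. If $|\beta|=1$, then $L(\sigma,\beta)=(1+\delta)^{1-t}h_t/h_1$. If $|\beta|=b\ge2$, then $L(\sigma,\beta)=(1+h_{b-1})\Pi(b,t)<h_t/h_1$ by (6).

3) For two one-letter words, $K(\alpha,\beta)=\gamma<h_1$. Otherwise assume $|\beta|\ge|\alpha|$ and write $\beta=\sigma'j$ with $|\sigma'|=u$. By (7) and part 2,
$$K(\alpha,\beta)=\lambda_uL(\sigma',\alpha)\le r_u/h_1\le h_1.$$
Equality forces $u=1$ and $\alpha=\sigma'$. ∎

*2) A finite group:* We next realize $K$ by indicator functions for which the prescribed matchings are strictly optimal.

*Lemma 5:* There are a finite group $\mathcal T$ acting on a finite set $\Omega$, an invariant finite measure $\nu$, indicator functions $y_\beta$ for $\beta\in\mathcal W$, and $\eta\in(0,1)$ such that the following hold in $L^2(\nu)$.

1) $\langle y_\alpha,y_\beta\rangle=K(\alpha,\beta)$.
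2) If $\alpha$ and $\beta$ have the same last letter, then $y_\alpha$ and $y_\beta$ lie in the same orbit.
3) If $\sigma j\in\mathcal W$, $|\sigma|=t\ge1$, and $Ty_{\sigma j}\ne y_{\sigma j}$, then
$$\sum_{\alpha\preceq\sigma}\langle y_\alpha,Ty_{\sigma j}\rangle\le(1-\eta)h_t .$$

*Proof:* Let $p_0>0$ be the probability that all words have distinct colors. Choose an integer $q_0$ with $k(1-p_0)^{q_0}\le h_1/2$.

Form a multigraph on the vertices $0,1,\dots,k$, in which each word $\beta$ labels one edge from $0$ to the last letter of $\beta$. Its fundamental group is free, hence residually finite. It therefore has a finite connected regular cover of girth greater than $(q_0+1)|\mathcal W|$. Call the vertices over $0$ *blocks* and those over $j$ *$j$-nodes*. Each block has exactly one edge with each label. Fix a block $B_0$ and denote its edges by $e_\beta$.

Identify edge sets of the cover with vectors over $\mathbb F_2$, and let $\partial z$ be the sum of the vertices of odd degree in $z$. For a block $B$, let $z_B\subseteq\mathcal W$ be the set of labels of the edges of $z$ at $B$.

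Let $\theta=(\theta_B)_B$ consist of independent copies of the partition of $\mathcal W$ into color classes. Let $N_\theta$ be the subspace of all $z$ such that, for every $B$, each class of $\theta_B$ contains an even number of elements of $z_B$. Define $\Omega$ as the set of pairs $(\theta,z+N_\theta)$, and give each pair the mass $\Pr(\theta)$. Let $y_z$ be the indicator of the set of pairs $(\theta,z+N_\theta)$ with this fixed $z$. Then
$$\langle y_z,y_{z'}\rangle=\Pr(z+z'\in N_\theta).\tag{9}$$
With $y_\beta=y_{e_\beta}$, this proves part 1.

Let $\mathcal T$ consist of the affine maps $z\mapsto\varphi z+z_0$, where $\varphi$ is a deck transformation and $\partial z_0=B_0+\varphi B_0$. These maps form a finite group. Since $\varphi N_\theta=N_{\varphi\theta}$, the group acts on $\Omega$ by
$$(\theta,z+N_\theta)\mapsto(\varphi\theta,\ \varphi z+z_0+N_{\varphi\theta}).$$
This action preserves $\nu$ and satisfies $Ty_z=y_{Tz}$. If $e_\alpha$ and $e_\beta$ both end at $j$-nodes, choose $\varphi$ mapping the first node to the second, and take $z_0=\varphi e_\alpha+e_\beta$. The resulting map sends $e_\alpha$ to $e_\beta$, which proves part 2.

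For part 3, put $z=Te_{\sigma j}$. Then $z\ne e_{\sigma j}$, and $\partial z=B_0+v$ for a $j$-node $v$. Let $S$ denote the sum to be bounded.

The probability in (9) factors over the blocks, and each block $B\ne B_0$ with $z_B\ne\emptyset$ contributes at most $1-p_0$. If there are more than $q_0$ such blocks, then $S\le h_1/2\le h_t/2$.

Otherwise $z$ has fewer edges than the girth. It is then a forest with exactly two vertices of odd degree, hence a path from $B_0$ to $v$. Let $\beta_0,\alpha_1,\beta_1,\dots,\alpha_q,\beta_q$ be its labels in order. Consecutive labels are distinct, $\beta_{i-1}$ and $\alpha_i$ have the same last letter, and $\beta_q$ ends in $j$. By (9),
$$S=L(\sigma,\beta_0)\prod_{i=1}^qK(\alpha_i,\beta_i).$$
We apply Lemma 4 in three cases.

- If $q=0$, then $\beta_0$ ends in $j$, so $\beta_0\not\preceq\sigma$. Since $\beta_0\ne\sigma j$, we get $S<h_t$.
- If $q=1$, then $S\le h_t$. Equality requires that $\beta_0=\sigma$ be a single letter $i$, and then $i<j$. Since $\alpha_1$ ends in $i$ and $\beta_1$ ends in $j$, it also requires $\alpha_1=i$ and $\beta_1=ij$. This contradicts $\alpha_1\ne\beta_0$, so $S<h_t$.
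- If $q\ge2$, then $S\le h_1h_t<h_t$.

There are finitely many choices of $\sigma$, $j$, and $T$, so a common $\eta$ exists. ∎

*3) Simple graphs:* The last step replaces $\mathcal T$ by the group of all vertex permutations.

*Lemma 6:* For every sufficiently small $p>0$, there are matrices $A_\beta$, $\beta\in\mathcal W$, with the following properties.

1) Up to a common scalar, the $A_\beta$ are adjacency matrices of simple graphs on one vertex set. Words with the same last letter give isomorphic graphs.
2) For every vertex permutation $\pi$, there are numbers $a_T\ge0$ with $\sum_{T\in\mathcal T} a_T\le1$ such that, for all $\alpha,\beta$,
$$\Big|\langle A_\alpha,\pi A_\beta\rangle-\sum_Ta_T^2\langle y_\alpha,Ty_\beta\rangle\Big|\le2p .\tag{10}$$
For $\pi=\mathrm{id}$, we have $a_{\mathrm{id}}=1$.

*Proof:* Extend $p\nu$ to a probability measure by adding to $\Omega$ one fixed point, at which all $y_\beta$ vanish. Let $V=\mathcal T\times\{1,\dots,m\}$ and $n=|V|$, with $\mathcal T$ acting on the first coordinate by left multiplication. Call a pair of vertices *admissible* if their second coordinates differ. The group acts freely on unordered admissible pairs.

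For one pair $e$ in each orbit, draw an independent label $\ell(e)$ from the probability measure, and set $\ell(Te)=T\ell(e)$. Let $W_\beta$ be the adjacency matrix of the graph whose edges are the admissible pairs with $y_\beta(\ell(e))=1$. Put $A_\beta=W_\beta/(n\sqrt p)$. If $Ty_\alpha=y_\beta$, then $T$ is an isomorphism between the two graphs. This proves part 1.

Given $\pi$, let $a_T$ be the fraction of vertices $v$ with $\pi v=Tv$. These vertex sets are disjoint for different $T$. Consider
$$Z=\langle W_\alpha,\pi W_\beta\rangle=\sum_{u,v}W_\alpha(\pi u,\pi v)\,W_\beta(u,v).$$
At most $2|\mathcal T|n$ ordered pairs are inadmissible or satisfy $(\pi u,\pi v)=(Tv,Tu)$ for some $T$. Among the other pairs, those with $(\pi u,\pi v)=(Tu,Tv)$ contribute $p\langle y_\alpha,Ty_\beta\rangle$ each in expectation. Every remaining term is zero or a product of two independent variables of mean $p$. Hence
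$$\Big|\frac{\mathbb EZ}{pn^2}-\sum_Ta_T^2\langle y_\alpha,Ty_\beta\rangle\Big|\le p+O\Big(\frac{|\mathcal T|}{pn}\Big).$$

We use the bounded differences inequality [9]. If a function of at most $N$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by more than $d$ with probability at most $2\exp(-2d^2/(Nb^2))$. Here $N=n^2$ and $b=4|\mathcal T|$, so
$$\Pr\big(|Z-\mathbb EZ|>n^{7/4}\big)\le2\exp\big(-n^{3/2}/(8|\mathcal T|^2)\big).$$
For large $m$, a union bound over the $n!\,|\mathcal W|^2$ choices of $\pi,\alpha,\beta$ yields a labeling that satisfies (10). ∎

Padding with isolated vertices, as allowed in [1], does not affect the lemma. The union bound then runs over the at most $(n+1)^n$ partial injections of $V$.

### D. Proofs of the remaining results from Section IV

*Proof of Theorem 1:* Suppose the theorem fails. Take counterexamples with $k\to\infty$, scaled so that $Q=k$, and use Appendix B with $w=1$. Since $G_t\le t^2$ and $|H_t|\le t$, we may pass to a subsequence along which $G_t\to\tilde G_t$ and $H_t\to\tilde H_t$ for every fixed $t$.

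By (4) and Lemma 2, we have $\tilde G_1=1$, $\tilde H_1\ge\gamma$, and inductively $\tilde H_{t+1}\ge\tilde H_t+\tilde H_t^2/\tilde G_t>0$. Thus $R_t=\tilde H_t^2/\tilde G_t\in[0,1]$ satisfies
$$\tilde G_{t+1}=\tilde G_t+2\sqrt{R_t\tilde G_t}+1,\qquad R_{t+1}\ge R_t\Big(1-\frac{1-R_t}{\tilde G_{t+1}}\Big).$$
Both right-hand sides are nondecreasing in each argument on the range $0\le R\le1\le\tilde G$. Comparison with (1) and (2) gives $\tilde G_t\ge g_t$ and $R_t\ge r_t$ by induction. Hence $\tilde H_t\ge h_t$.

Fix $\tau$ with $h_\tau>4$. Lemma 3 yields
$$\liminf\mathbb E\,c=\liminf G_k/k^2\ge(1-2/h_\tau)^2\,r_\tau .$$
As $\tau\to\infty$, the right-hand side tends to $\Phi(\gamma)$, a contradiction. ∎

*Proof of Theorem 2:* Fix a small $\delta$ and use the notation of Appendix C. Let $X_j$ be the graph represented by $A_j$. The common scalar affects neither the runs nor the coherence. Below, $o(1)$ refers to $p\to0$ and is uniform over runs and permutations.

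By (10), $\langle A_\alpha,A_\beta\rangle=K(\alpha,\beta)+o(1)$. Thus $Q=k+o(1)$, and the alignment $(A_1,\dots,A_k)$ shows that
$$c^*\ge\gamma+\frac{1-\gamma}k-o(1)>\gamma$$
for small $p$.

Consider any run. The condition on its first two representations is symmetric, so we may assume that its order is a word of $\mathcal W$. Denote the prefix of length $t$ by $\sigma_t$. After a common renumbering of the vertices, $x_1=A_{\sigma_1}$. We show by induction that
$$\|x_t-A_{\sigma_t}\|=o(1).\tag{11}$$

Assume (11) up to $t$, and put $\beta=\sigma_{t+1}$. For every $\pi$, (10) gives
$$\langle s_t,\pi A_\beta\rangle=\sum_Ta_T^2\sum_{\alpha\preceq\sigma_t}\langle y_\alpha,Ty_\beta\rangle+o(1).$$
By (8), the identity achieves $h_t+o(1)$. Write the choice of the run as $x_{t+1}=\pi A_\beta$, and let $a$ be the sum of the corresponding $a_T^2$ over all $T$ that fix $y_\beta$. Optimality of $\pi$ and Lemma 5 imply
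$$h_t-o(1)\le ah_t+(1-a)(1-\eta)h_t .$$
Hence $a=1-o(1)$. All the inner products $\langle y_\beta,Ty_\beta\rangle$ are nonnegative, so (10) gives $\langle A_\beta,\pi A_\beta\rangle\ge1-o(1)$. Since $\|A_\beta\|^2=1+o(1)$, this proves (11) for $t+1$.

By (8) and (11), the run has Gram sum $g_k+o(1)$, with $g_k$ taken from (5). This value tends to the one from (1) as $\delta\to0$. Choosing first $\delta$ and then $p$ small enough completes the proof. ∎

*Proof of Theorem 3:* For the upper bound, choose $\gamma$ by $1/\gamma=1+\ln k+\sqrt{\ln k}$. From (2) and $g_t\ge t$, we get $1/h_t\ge\sqrt{\ln k}$ for $t\le k$. Thus $g_k\le k(1+2/\sqrt{\ln k})$. Theorem 2 with $\varepsilon=k^{-2}$ provides simple graphs on which every run satisfies
$$\frac\Gamma{\Gamma^*}\le\frac{g_k+1}{\gamma k^2}=(1+o(1))\frac{\ln k}k .$$

For the lower bound, subtract from each representation its average over $\mathcal T$. These averages are invariant vectors, orthogonal to all the differences. The subtraction therefore preserves optimal matchings and lowers all Gram sums by the same nonnegative constant. It cannot increase the ratio, and if all differences vanish, IMA is exact. We may thus assume that every orbit has average zero and that $Q=k$. Then every optimal inner product is nonnegative, so $H_t\ge0$ and $G_t\ge t$.

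Fix $\varepsilon\in(0,1/3)$. If $1/c^*\ge(1-3\varepsilon)\ln k$, then
$$\frac{G_k}{\Gamma^*}\ge\frac1{kc^*}\ge(1-3\varepsilon)\frac{\ln k}k .$$
Otherwise Lemma 2 gives $1/H_1\le(1-2\varepsilon)\ln k$ for large $k$. We claim that $H_\tau\ge8$ for some $\tau\le\tau_0=\lfloor k^{1-\varepsilon}\rfloor$.

Suppose not. Then $G_t\le17t$ for $t\le\tau_0$. As long as $H_t\ge H_1$, we have $H_t^2/G_t\ge k^{\varepsilon-1}/(17\ln^2k)$, which dominates the error term in Lemma 2. By induction, there is a $\zeta=o(1)$, depending only on $k$ and $\varepsilon$, such that
$$H_{t+1}\ge H_t+(1-\zeta)H_t^2/G_t\qquad(t<\tau_0).$$
In particular, $H_t$ increases, so $G_t+H_t\le t(1+2H_t)$. The last display also gives $1/H_t-1/H_{t+1}\ge(1-\zeta)/(G_t+H_t)$. Therefore
$$\frac{1-\zeta}t\le(1+2H_t)\Big(\frac1{H_t}-\frac1{H_{t+1}}\Big)\le\frac1{H_t}-\frac1{H_{t+1}}+2\ln\frac{H_{t+1}}{H_t}.$$
Summing over $t<\tau_0$ yields
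$$(1-\zeta)\ln\tau_0\le\frac1{H_1}+2\ln\frac8{H_1}\le(1-2\varepsilon)\ln k+O(\ln\ln k),$$
which is false for large $k$. This proves the claim.

At the first $\tau$ with $H_\tau\ge8$, we have $G_\tau\le17\tau$ and hence $U_\tau^2\ge k^{\varepsilon-1}$. Lemma 3 applies with $\xi\le1/4+o(1)$. Since $\Gamma^*\le k^2$, it gives
$$G_k/\Gamma^*\ge k^{\varepsilon-1}/5\ge\ln k/k$$
for large $k$. As $\varepsilon$ was arbitrary, the lower bound follows.

The upper bound holds for simple graphs and the best run, and the lower bound holds for all samples in expectation. This proves all versions of the statement. ∎

*Proof of Proposition 2:* Scale so that $Q=k$. By (4) and Lemma 2, we have $H_1=wU_1$ and $U_1\ge\gamma-\frac1{k-1}$. For large $k$, Lemma 3 applies with $\tau=1$ and $\xi\le2/(w\gamma)+o(1)$. Hence
$$\sqrt{G_k}\ge(\gamma-2/w-o(1))\,k.$$
Since $\sum_ix_i=s_k-(w-1)x_1$, Minkowski's inequality gives $\sqrt{\mathbb E\,\Gamma}\ge\sqrt{G_k}-(w-1)$. Dividing by $k$ and squaring proves the assertion. ∎
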